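\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\fl}[1]{\lfloor #1\rfloor_Q}

\title{Credits vs.\ Discounts with Few Rates:\\ A Worst-Case Comparison on Express Lane Corridors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Travel credits and toll discounts are two ways to open express lanes to low-income (``eligible'') drivers. Chiu, Jalota, and Pavone proved that discounts do at least as well as credits on a highway corridor, provided that eligible users are priced out without subsidy, revenue weighs at least as much as their costs, and the agency selects the equilibrium. Their proof sets a separate discount rate for each segment and period. Under the same hypotheses, we determine what remains of this guarantee when only $k$ nonzero rates are allowed and all tolls may be re-optimized.

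Suppose that the agency's constraints concern only total lane flows and toll caps, and that values of time differ by at most a factor $K$. We show that the worst-case ratio of credit revenue to discount revenue is exactly the root $\rho_k(K)$ of an explicit equation, which for one rate reads $(\rho-1)e^{\rho}=K-1$. The same constant determines the worst-case loss in societal cost per unit of revenue. The lower bound uses linear latencies, a throughput target, and one credit shared by all eligible users. If the agency may also require minimum eligible access, and toll caps are slack, the worst-case ratio is $K$ for every $k\ge1$. With toll caps alone and a positive weight on eligible users, boundedly many rates preserve the original guarantee if and only if ineligible users' costs weigh at least as much as revenue.
\end{abstract}

\section{Introduction}

Agencies that toll express lanes have tried two kinds of subsidy for low-income drivers. Under \emph{credit-based congestion pricing} (CBCP), an eligible driver receives an allowance to spend on tolls. Under \emph{discount-based congestion pricing} (DBCP), the driver pays a fraction of each toll. Deployed programs are simple. San Mateo County's program began with a \$100 credit per participant \cite{JLBP}, and the Bay Area's Express Lanes START takes 50\% off the posted toll for solo drivers \cite{MTC}.

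Chiu, Jalota, and Pavone \cite{CJP} compare the two instruments by a societal cost that places weights $\lambda_E$, $\lambda_R$, and $\lambda_I$ on eligible users' costs, revenue, and ineligible users' costs. Their main theorem concerns chain networks on which eligible users are priced out without subsidy. It shows that the best DBCP policy is no worse than the best CBCP policy whenever $\lambda_R\ge\lambda_E$. On this basis, they recommend discounts to agencies that value revenue.

The policy behind that theorem may use a different discount rate on every edge in every period. To support the recommendation for a program with a fixed percentage, one would need to improve the theorem so that it uses one rate, or a few. This is plausible at first sight, since the agency can still adjust every toll, and discounted users pay something while credit holders pay nothing. We show that the improvement is impossible in general, and we compute the best guarantee that can replace it.

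\paragraph{Contributions:}
We work in the two-lane chain model of \cite{CJP}. Throughout, eligible users are priced out without subsidy (Assumption~\ref{as:priced}), $\lambda_R\ge\lambda_E$, and the agency selects among equilibria. A \emph{$k$-rate} policy uses at most $k$ distinct nonzero discounts, and $K$ bounds the ratio between values of time (VoTs) on any edge in any period. We prove the following.
\begin{enumerate}
\item Under constraints on total lane flows and toll caps, $k$ rates match any credit outcome with revenue $R$ up to an added societal cost of
\[
(\lambda_R-\lambda_I)^+\Big(1-\frac1{\rho_k(K)}\Big)R,
\]
where $\rho_k(K)$ is defined by \eqref{eq:rho}. The coefficient is optimal for every $k$, $K$, and admissible weight vector, as corridors with a throughput target show (Thm.~\ref{thm:main}). In particular, the worst-case revenue ratio is exactly $\rho_k(K)$ (Cor.~\ref{cor:rev}). It grows like $\ln K$ for one rate, and reducing it to $1+\varepsilon$ takes about $(\ln K)/(2\varepsilon)$ rates for small $\varepsilon$.

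\item If eligible users share one route and one credit, and their VoTs are time-invariant with $L$ distinct values, then $L$ rates match the credit with no loss. When $\lambda_I<\lambda_R$, a single edge with throughput targets can require all $L$. We also find the exact one-rate revenue ratio in this setting, under the constraints of item 1 (Thm.~\ref{thm:route}).

\item If minimum levels of eligible access may also be imposed, and toll caps are slack, the worst-case revenue ratio is $K$ for every $k\ge1$ (Prop.~\ref{prop:access}).

\item If toll caps are the only constraint and $\lambda_E>0$, then a number of rates independent of the corridor suffices to match credits if and only if $\lambda_I\ge\lambda_R$. In that case no discount is needed at all (Prop.~\ref{prop:cap}).
\end{enumerate}

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:tools} describes equilibria by thresholds and solves the rounding problem that defines $\rho_k(K)$. Sec.~\ref{sec:compare} presents the comparison results, Sec.~\ref{sec:num} illustrates and discusses them, and Sec.~\ref{sec:conc} concludes. The appendices contain the full proofs.

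\section{Related Work}\label{sec:related}

Jalota, Lazarus, Bayen, and Pavone \cite{JLBP} introduced the model in which credit holders and cash payers share an express lane. A comparison with discounts in terms of lane usage appeared in \cite{CJPconf}. The closest work to ours is \cite{CJP}, from which we take the model, the notion of effective VoT, and the idea of reassigning eligible users by VoT while preserving lane flows. Its main theorem places no limit on the number of rates, and its example of credits outperforming discounts requires $\lambda_R<\lambda_E$. All of our examples satisfy the hypotheses of that theorem.

A credit fixes how much eligible users spend, whereas a discount fixes the relative price that they face. Our examples exploit this difference in the spirit of Weitzman's comparison of prices and quantities \cite{Weitzman}. Jalota, Di, and Elmachtoub \cite{JDE} compare simple and optimal congestion tolls. In our question, the tolls remain flexible and only the subsidy is simple.

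Our analysis also draws on the literature on coarse pricing. Logarithmic gaps between personalized and uniform prices are well known \cite{EGH,GB}, as are gaps linear in the number of market segments \cite{BCW}. Jin and Li \cite{JL} bound the cost of a short price list in a different model, with limited stock and buyer budgets, and obtain exact constants for one and two prices. We borrow the standard tools of equal-revenue distributions and randomly shifted grids, which already give the order of magnitude of $\rho_k(K)$. To obtain its exact value, we generate the grid by a delay differential equation and certify optimality by a calibration argument of the kind used in the calculus of variations. The series that solves the equation is familiar from Erlang's formula for the M/D/1 queue. We are not aware of an earlier exact solution of this rounding problem.

\section{CBCP and DBCP Policies}\label{sec:model}

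In this section, we state the model of \cite{CJP} in the form that it takes on chain networks.

\subsection{Setup}

A \emph{corridor} is a directed path with edge set $E$, used over periods $t\in[T]$ by finitely many groups of non-atomic users. Each group $g$ is either eligible or ineligible. It traverses a fixed subpath in every period, and has demand $d^g>0$ and VoT $v^g_t>0$. Each edge has a tolled express lane and a free general-purpose (GP) lane, which share a strictly increasing, convex latency function.

We call a pair $s=(e,t)$ a \emph{slot}, and write $\ell_s$ for its latency function and $d_s>0$ for its total demand. A flow $y$ specifies the express lane flow $y^g_s\in[0,d^g]$ of each group present in $s$. Let $a_s$ and $b_s$ be the total ineligible and eligible express lane flows, and let $x_s=a_s+b_s$. The express lane saves time
\[
\Delta_s:=\ell_s(d_s-x_s)-\ell_s(x_s).
\]
The corridor has \emph{spread at most $K$} if, in every slot, the largest VoT is at most $K$ times the smallest.

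\subsection{Discount-Based Congestion Pricing (DBCP)}

A DBCP policy specifies a toll $\tau_s\ge0$ and a discount $\alpha_s\in[0,1]$ in each slot. The express lane costs $\tau_s$ for ineligible users and $(1-\alpha_s)\tau_s$ for eligible users. At a \emph{DBCP equilibrium}, a user with VoT $v$ takes the express lane if $v\Delta_s$ exceeds this charge, and the GP lane if $v\Delta_s$ is below it. These conditions are separate across slots.

\begin{definition}[\textbf{$k$-Rate Policy}]
A DBCP policy is a $k$-rate policy if its discounts $\alpha_s$ take at most $k$ distinct nonzero values.
\end{definition}

In words, the agency chooses $k$ percentages, and in each slot it applies one of them or offers no discount. A flat discount is a special $1$-rate policy, so our lower bounds apply to it.

\subsection{Credit-Based Congestion Pricing (CBCP)}

A CBCP policy specifies tolls $\tau_s\ge0$ and a budget $B^g\ge0$ for each eligible group. Eligible users pay only with credit. At a \emph{CBCP equilibrium}, ineligible users behave as above, and the flow of each eligible group $g$ solves
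\begin{equation}\label{eq:lp}
\max\Big\{\sum_{s=(e,t)}v^g_t\,\Delta_s\,y^g_s\;:\;\sum_s\tau_sy^g_s\le B^g,\ \ 0\le y^g_s\le d^g\Big\},
\end{equation}
where the savings $\Delta_s$ are taken as given and $s$ ranges over the group's slots. The credit is \emph{uniform} if $B^g=Bd^g$ for a single number $B$.

\section{Equilibrium Thresholds and Rate Selection}\label{sec:tools}

This section develops the two tools used in Sec.~\ref{sec:compare}.

\subsection{Equilibrium Thresholds}

We impose the following condition throughout the paper.

\begin{assumption}\label{as:priced}
In every slot, the ineligible users whose VoT strictly exceeds all eligible VoTs in that slot make up at least half of the demand.
\end{assumption}

This condition implies Assumption 4 of \cite{CJP}, which says that unsubsidized eligible users never enter a tolled lane \cite[App.~C.1]{CJP}. The converse also holds: if the condition fails in a slot, some positive toll there makes the highest eligible group marginal.

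When $\Delta_s>0$, we call $\theta_s:=\tau_s/\Delta_s$ the \emph{threshold} of the slot.

\begin{lemma}\label{lem:thr}
At any CBCP or DBCP equilibrium, $\Delta_s\ge0$. If $\Delta_s=0$, nobody pays cash in slot $s$. If $\Delta_s>0$, then $\theta_s$ exceeds every eligible VoT in $s$.
\end{lemma}

\begin{proof}
If $\Delta_s<0$, the express lane is occupied, and its users would gain by leaving it. If $\Delta_s=0$, the same is true of anyone who pays cash. If $\Delta_s>0$, then $x_s<d_s/2$, so one of the ineligible users in Assumption~\ref{as:priced} takes the GP lane. That user's VoT is at most $\theta_s$.
\end{proof}

We describe a discount $\alpha$ by its \emph{boost} $q:=1/(1-\alpha)\in[1,\infty]$, so that $q=1$ means no discount. As in \cite{CJP}, the \emph{effective VoT} of a user with VoT $v$ is $qv$ if the user is eligible and $v$ otherwise. When $\Delta_s>0$, the DBCP equilibrium condition says that users with effective VoT above $\theta_s$ take the express lane and users below $\theta_s$ do not.

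\subsection{Selecting $k$ Rates}

We will see that each slot has an ideal boost $m$, and that a smaller boost $q$ preserves at least a fraction $q/m$ of the slot's revenue. This leads to a rounding problem. For a finite set $Q\subset[1,\infty]$ and $m\ge1$, let $\fl m$ be the largest element of $Q\cup\{1\}$ that is at most $m$. For $r\ge1$, define
\begin{equation}\label{eq:phi}
\phi_r(u):=\sum_{j=0}^{\lfloor u\rfloor}\frac{(-r(u-j))^j}{j!}\,e^{r(u-j)}\quad(u\ge0),\qquad \phi_r(u):=0\quad(u<0),
\end{equation}
with the convention $0^0=1$.

\begin{proposition}[\textbf{The Constant $\rho_k(K)$}]\label{prop:rho}
For each integer $k\ge0$ and each $K>1$, the equation
\begin{equation}\label{eq:rho}
(\rho-1)\,\phi_\rho(k)=K-1
\end{equation}
has a unique solution $\rho=\rho_k(K)>1$. With $\psi(\delta):=\delta/(1-e^{-\delta})$, we have, for $k\ge1$,
\begin{equation}\label{eq:sandwich}
\psi\Big(\frac{\ln K}{k+1}\Big)\le\rho_k(K)\le\psi\Big(\frac{\ln K}{k}\Big).
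\end{equation}
\end{proposition}

For example, $\rho_0(K)=K$, while $\rho_1(K)$ and $\rho_2(K)$ respectively solve
\[
(\rho-1)e^\rho=K-1\qquad\text{and}\qquad(\rho-1)(e^{2\rho}-\rho e^\rho)=K-1.
\]
Thus $\rho_1(K)\sim\ln K$ as $K\to\infty$. Since $\psi(\delta)=1+\delta/2+O(\delta^2)$, the least $k$ with $\rho_k(K)\le1+\varepsilon$ is asymptotic to $(\ln K)/(2\varepsilon)$ as $\varepsilon\to0$.

\begin{proposition}[\textbf{Optimal Rounding}]\label{prop:round}
Let $k\ge0$, $K>1$, and $\rho=\rho_k(K)$.
\begin{enumerate}
\item[(a)] For any $m_1,\dots,m_n\in[1,K]$ and $R_1,\dots,R_n\ge0$, some $Q$ with $|Q|\le k$ satisfies
\[
\sum_iR_i\frac{\fl{m_i}}{m_i}\ge\frac1\rho\sum_iR_i.
\]
\item[(b)] For every $n$, there are $m_1,\dots,m_n\in[\rho,K]$ such that every $Q$ with $|Q|\le k$ satisfies
\[
\frac1n\sum_i\frac{\fl{m_i}}{m_i}\le\frac1\rho+\frac{2k+1}n.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof Sketch]
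The function $P=1+(\rho-1)\phi_\rho$ satisfies $\int_{u-1}^uP=P(u)/\rho$. Evaluating it on a randomly shifted integer grid therefore gives a set $Q$ that retains at least a $1/\rho$ fraction of every $m$ in expectation. For (b), we run $\phi_\rho$ backwards to define a distribution of $m$, and show that every shifted grid is a globally optimal response to it.
\end{proof}

Both propositions are proved in App.~\ref{app:round}.

\section{CBCP and $k$-Rate DBCP Comparison Study}\label{sec:compare}

We first recall the societal cost (Sec.~\ref{sec:cost}) and establish the exact loss from using $k$ rates (Sec.~\ref{sec:main}). We then identify a setting in which few rates suffice (Sec.~\ref{sec:few}), and two in which no fixed number does (Sec.~\ref{sec:none}).

\subsection{Societal Cost Objective}\label{sec:cost}

An \emph{outcome} is a policy together with one of its equilibria. Given weights $\lambda=(\lambda_E,\lambda_R,\lambda_I)\ge0$, its societal cost is
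\[
f:=\lambda_EC_E+\lambda_IC_I-\lambda_RR.
\]
Here $C_E$ and $C_I$ are the total costs of eligible and ineligible users, consisting of VoT-weighted travel time and cash payments, and $R$ is the cash revenue. An outcome is \emph{feasible} if it satisfies the agency's constraints $h(y,\tau)\le0$. We use three kinds of constraint in our examples: \emph{toll caps} $0\le\tau_s\le\bar\tau_s$, \emph{throughput targets} $x_s=\bar x_s$, and \emph{access floors} $b_s\ge\underline b_s$. As in \cite{CJP}, the agency optimizes over feasible outcomes. Our starting point is the following result.

\begin{theorem}[{\cite[Thm.~5.6]{CJP}}]\label{thm:cjp}
Suppose that Assumption~\ref{as:priced} holds and $\lambda_R\ge\lambda_E$. Let $h$ be continuous, have a bounded zero-sublevel set, and depend on eligible flows only through the totals $b_s$. Then the optimal DBCP cost is at most the optimal CBCP cost.
\end{theorem}

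It is useful to rewrite $f$. Consider an express lane user with VoT $v$ and weight $\lambda'\in\{\lambda_E,\lambda_I\}$ who pays $\pi\Delta_s$ in cash, where $\Delta_s>0$. At equilibrium, $0\le\pi\le v$. We say that this user \emph{contributes}
\begin{equation}\label{eq:contrib}
\lambda'(v-\pi)+\lambda_R\pi.
\end{equation}
If $\lambda'\le\lambda_R$, the contribution lies between $\lambda'v$ and $\lambda_Rv$. Let $S_s$ be the total contribution in slot $s$, with $S_s:=0$ if $\Delta_s=0$. Let $V_s$ be the total of $\lambda'v$ over all users in the slot, which does not depend on the policy. Then
\begin{equation}\label{eq:f}
f=\sum_s\big(V_s\,\ell_s(d_s-x_s)-\Delta_sS_s\big).
\end{equation}
In words, we charge every user the GP travel time and subtract what the express lane contributes.

\subsection{The Exact Loss from Using $k$ Rates}\label{sec:main}

\subsubsection{Key Assumption and Its Implications}

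\begin{assumption}\label{as:h}
Feasibility depends on the flow only through the totals $x_s$, and is preserved when tolls are lowered (remaining nonnegative) with these totals held fixed.
\end{assumption}

Assumption~\ref{as:h} allows toll caps, minimum time savings on the express lane, limits on GP travel times, and throughput targets. It excludes access floors. Prop.~\ref{prop:access} will show that they change the answer.

\subsubsection{Main Result}

Below, hats mark quantities that belong to a DBCP outcome.

\begin{theorem}\label{thm:main}
Let $k\ge0$, $K>1$, $\rho=\rho_k(K)$, and $\lambda_R\ge\lambda_E$.
\begin{enumerate}
\item[(i)] Consider a corridor of spread at most $K$ that satisfies Assumptions~\ref{as:priced} and~\ref{as:h}. For every feasible CBCP outcome, with cost $f$ and revenue $R$, some feasible $k$-rate outcome satisfies
\[
\hat f\le f+(\lambda_R-\lambda_I)^+\Big(1-\frac1\rho\Big)R\qquad\text{and}\qquad\hat R\ge\frac R\rho.
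\]
\item[(ii)] Let $\lambda_I<\lambda_R$ and $\varepsilon>0$. There is such a corridor, and a feasible uniform-credit outcome with $R>0$, for which every feasible $k$-rate outcome satisfies
\[
\hat f\ge f+(\lambda_R-\lambda_I)\Big(1-\frac1\rho-\varepsilon\Big)R.
\]
The corridor has one period and latency $\ell(x)=x$ on every edge. Its only constraints are a common throughput target and a toll cap.
\end{enumerate}
\end{theorem}

Let $R_C^\star$ and $R^\star_{D,k}$ be the suprema of revenue over feasible CBCP and $k$-rate outcomes, respectively. Taking $\lambda=(0,1,0)$ gives the following.

\begin{corollary}\label{cor:rev}
Over corridors of spread at most $K$ that satisfy Assumptions~\ref{as:priced} and~\ref{as:h} and have $R_C^\star>0$, the supremum of $R_C^\star/R^\star_{D,k}$ is $\rho_k(K)$.
\end{corollary}

Thus free credits can raise more revenue than discounted tolls. The reason is that a credit fills spare express lane capacity without lowering the toll paid by high-VoT users. A discount does this only when its size is right. If it is too small, the toll must fall to fill the lane. If it is too large, eligible users displace those who pay in full. The right size differs across slots.

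\subsubsection{Proof Sketch of Thm.~\ref{thm:main}}

Fix a CBCP equilibrium and a slot with $\Delta_s>0$, and let $R_s=a_s\tau_s$ be its revenue. If $b_s>0$, select a mass $b_s$ of eligible users in decreasing order of VoT, and let $p_s$ be the lowest VoT selected. The \emph{matching boost} is $m_s:=\theta_s/p_s$, which exceeds $1$ by Lemma~\ref{lem:thr}. If $b_s=0$, set $m_s:=1$. The construction in \cite[Lemma~5.11]{CJP} uses the matching boost. The next lemma extends it to every smaller boost.

\begin{lemma}\label{lem:clear}
Let $\lambda_R\ge\lambda_E$ and $q\in[1,m_s]$. In slot $s$, there is a toll $\hat\tau_s\le\tau_s$ and a DBCP equilibrium with boost $q$ such that $\hat x_s=x_s$,
\[
\hat R_s\ge\frac q{m_s}R_s,\qquad\text{and}\qquad\Delta_s(S_s-\hat S_s)\le(\lambda_R-\lambda_I)^+\Big(1-\frac q{m_s}\Big)R_s.
\]
If $q=m_s$, the toll and all ineligible flows can be left unchanged.
\end{lemma}

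\begin{proof}[Proof Sketch for Thm.~\ref{thm:main}]
For (i), we round the matching boosts by Prop.~\ref{prop:round}(a) and apply Lemma~\ref{lem:clear} in each slot. For (ii), we build one edge for each number in Prop.~\ref{prop:round}(b). On these edges Lemma~\ref{lem:clear} is asymptotically tight, and exceeding the matching boost gains nothing over offering no discount.
\end{proof}

The full proofs of Lemma~\ref{lem:clear} and Thm.~\ref{thm:main} are in App.~\ref{app:main}.

\subsection{When Few Rates Suffice}\label{sec:few}

The corridor in Thm.~\ref{thm:main}(ii) has different users on different edges. We now suppose that all eligible users make the same trip. The number of rates needed is then governed by their VoTs alone, regardless of the numbers of edges and periods.

\begin{theorem}\label{thm:route}
Let Assumption~\ref{as:priced} hold and $\lambda_R\ge\lambda_E$. Suppose that all eligible groups traverse the same edges and have time-invariant VoTs, with distinct values $v_1>\dots>v_L$. Set
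\[
H:=1+\sum_{j=1}^{L-1}\Big(1-\frac{v_{j+1}}{v_j}\Big)\le1+\ln\frac{v_1}{v_L}.
\]
\begin{enumerate}
\item[(i)] If $h$ depends on eligible flows only through the totals $b_s$, then for every feasible uniform-credit outcome, some feasible $L$-rate outcome has $\hat f\le f$.
\item[(ii)] Under Assumption~\ref{as:h}, for every feasible uniform-credit outcome, some feasible $1$-rate outcome has $\hat R\ge R/H$.
\item[(iii)] Let $\lambda_I<\lambda_R$ and $\varepsilon>0$. For any prescribed $v_1,\dots,v_L$, there is a single-edge instance with $L$ periods, latency $\ell(x)=x$, throughput targets, a toll cap, and sufficiently large ineligible VoTs, that has a feasible uniform-credit outcome with $R>0$ and the following properties. Every feasible $(L-1)$-rate outcome has $\hat f>f$, and every feasible $1$-rate outcome has $\hat R\le(1/H+\varepsilon)R$.
\end{enumerate}
\end{theorem}

The key observation is that a uniform credit makes all eligible users act as if they had one common VoT $w$. They are split between the lanes of a tolled slot only when its threshold equals $w$, so only the boosts $w/v_j$ are needed. The proof is in App.~\ref{app:route}.

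\subsection{When No Fixed Number of Rates Suffices}\label{sec:none}

The constant $\rho_k(K)$ tends to $1$ as $k$ grows. Access floors, which are the first example of a constraint in \cite{CJP}, destroy this convergence.

\begin{proposition}[\textbf{Access Floors}]\label{prop:access}
Consider corridors of spread at most $K>1$ that satisfy Assumption~\ref{as:priced} and have $R_C^\star>0$. Allow constraints on the totals $x_s$, access floors, and toll caps $\bar\tau_s\ge K\bar v_s(\ell_s(d_s)-\ell_s(0))$, where $\bar v_s$ is the largest VoT in slot $s$. For every $k\ge1$, the supremum of $R_C^\star/R^\star_{D,k}$ is $K$. It is approached with uniform credits, and a flat discount always achieves ratio at most $K$.
\end{proposition}

Finally, we remove all constraints on flows and keep only toll caps, as in the experiments of \cite{CJP}. The \emph{gain} of an outcome is the societal cost at zero tolls minus the cost of the outcome.

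\begin{proposition}[\textbf{Toll Caps Only}]\label{prop:cap}
Let $0<\lambda_E\le\lambda_R$, and consider corridors that satisfy Assumption~\ref{as:priced} and have no constraints other than toll caps.
\begin{enumerate}
\item[(i)] If $\lambda_I\ge\lambda_R$, then for every feasible CBCP outcome, some feasible outcome without any discount has $\hat f\le f$.
\item[(ii)] If $\lambda_I<\lambda_R$, then for every $n$ there is a corridor with $n$ edges, one period, and piecewise affine latencies, on which a feasible uniform-credit outcome has gain $\Gamma>0$ and, for all $k$, every $k$-rate outcome has gain at most
\[
\frac{8\lambda_R}{\lambda_E}\cdot\frac{k+1}{n}\cdot\Gamma.
\]
The spread of this corridor grows with $n$.
\end{enumerate}
\end{proposition}

In case (ii), Thm.~\ref{thm:cjp} therefore needs a number of rates proportional to the number of slots. For fixed weights and $1\le k\le n$, the order $k/n$ is tight. Indeed, one can use the matching boosts in the $k$ slots of largest gain and set all other tolls to zero. Both propositions are proved in App.~\ref{app:none}.

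\section{Numerical Illustration}\label{sec:num}

\subsection{A Two-Edge Example}

We take VoTs from the US-101 calibration in \cite[Table~2]{CJP}, with stylized demands and one period. Each of two edges carries its own 4000 users. Of these, 800 are ineligible with VoT \$1.86/min, 2200 are ineligible with VoT \$0.30/min, and 1000 are eligible. The eligible VoT $v$ is \$0.15/min on the first edge and \$0.04/min on the second. The latency is $x/1000$ minutes and the throughput target is $1000$, so the express lane saves two minutes.

A toll of \$3.72 and a uniform credit worth one fifth of a toll admit the 800 high-VoT users and 200 eligible users on each edge. The matching boosts are $12.4$ and $46.5$. Under DBCP, the largest revenue from an edge is $\max\{600,\,1600qv+400v\}$ if the agency may choose between no discount and a boost $q$ up to the matching boost. A larger boost yields at most $2000v$. Optimizing gives the following revenues.
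\begin{center}
\begin{tabular}{cccc}
\toprule
No subsidy & Best $1$-rate policy & Uniform credit & Best $2$-rate policy\\
\midrule
\$1200.00 & \$3845.60 & \$5952.00 & \$6028.00\\
\bottomrule
\end{tabular}
\end{center}
Two rates beat the credit by about 1\%, consistent with Thm.~\ref{thm:cjp}. The credit beats the best single rate by about 55\%.

The spread here is $K=46.5$, for which $\rho_1\approx3.08$, $\rho_2\approx2.04$, and $\rho_3\approx1.68$. By \eqref{eq:sandwich}, a guaranteed ratio of $1.1$ at this spread requires at least 19 rates, and 20 suffice. These figures are worst cases over corridors, not estimates for US-101.

\subsection{Discussion and Future Research Directions}

Our results show that a preference for revenue does not by itself justify choosing a fixed-percentage discount over a credit. The comparison also depends on how much the matching boost varies across slots, and on which constraints the agency must meet.

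Our examples concentrate VoTs at a few values, and Prop.~\ref{prop:access} in particular relies on this. It would be useful to know how the bounds improve when demand has bounded elasticity. We also leave open the exact loss at a given spread when toll caps are the only constraint.

\section{Conclusion}\label{sec:conc}

We asked how far the dominance of discounts over credits on corridors extends to policies with few discount rates. Under constraints on lane flows and toll caps, the worst-case loss at spread $K$ is determined exactly by $\rho_k(K)$. With access floors and slack caps, the worst-case revenue ratio is $K$ for any fixed positive number of rates. Exact dominance over uniform credits returns when eligible users share a route and have time-invariant VoTs, provided that there is one rate for each of their VoTs.

\begin{thebibliography}{99}
\bibitem{BCW} D.~Bergemann, F.~Castro, and G.~Weintraub. Third-degree price discrimination versus uniform pricing. arXiv:1912.05164, 2019.
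\bibitem{CJPconf} C.-Y.~Chiu, D.~Jalota, and M.~Pavone. Credit vs.\ discount-based congestion pricing: A comparison study. \emph{IEEE Conference on Decision and Control}, 2024.
\bibitem{CJP} C.-Y.~Chiu, D.~Jalota, and M.~Pavone. Credit-based vs.\ discount-based congestion pricing: A comparison study. arXiv:2602.11077, 2026.
\bibitem{EGH} A.~N.~Elmachtoub, V.~Gupta, and M.~L.~Hamilton. The value of personalized pricing. \emph{Management Science}, 67(10), 2021.
\bibitem{GB} G.~Gallego and G.~Berbeglia. Bounds and heuristics for multi-product personalized pricing. arXiv:2102.03038, 2021.
\bibitem{JDE} D.~Jalota, X.~Di, and A.~N.~Elmachtoub. Simple vs.\ optimal congestion pricing. arXiv:2602.21495, 2026.
\bibitem{JLBP} D.~Jalota, J.~Lazarus, A.~Bayen, and M.~Pavone. Credit-based congestion pricing: Equilibrium properties and optimal scheme design. arXiv:2210.15907, 2022.
\bibitem{JL} Y.~Jin and Y.~Li. Coarse price discrimination. arXiv:2611.29933, 2026.
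\bibitem{MTC} Metropolitan Transportation Commission. I-880 Express Lanes now more affordable for low-income travelers. News release.
\bibitem{Weitzman} M.~L.~Weitzman. Prices vs.\ quantities. \emph{Review of Economic Studies}, 41(4), 1974.
\end{thebibliography}

\appendix

\section{Proofs of Main Lemma and Main Theorem}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:clear}}

We drop the index $s$. If $b=0$, then $q=1$, and by Lemma~\ref{lem:thr} the given toll and flow already form a DBCP equilibrium. Assume $b>0$.

\emph{Construction.} Keep the ineligible express lane users in place, and call them \emph{incumbents}. The \emph{candidates} are the selected mass $b$ of highest-VoT eligible users, together with all ineligible users in the GP lane. Admit a mass $b$ of candidates in decreasing order of effective VoT, breaking ties in favor of eligible users. Then $\hat x=x$. Let $\vartheta$ be the lowest effective VoT admitted, and set
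\[
\hat\theta:=\min\{\theta,\vartheta\},\qquad\hat\tau:=\hat\theta\Delta.
\]
The eligible candidates have mass $b$ and effective VoT at least $qp$, so $\vartheta\ge qp$. Also $qp=\theta q/m\le\theta$. Hence
\begin{equation}\label{eq:thetahat}
\theta q/m\le\hat\theta\le\theta.
\end{equation}

\emph{Equilibrium.} Incumbents and admitted candidates have effective VoT at least $\hat\theta$. Eligible non-candidates have effective VoT at most $qp\le\hat\theta$. A rejected candidate has effective VoT at most $\vartheta$, so it remains to bound it by $\theta$. For an ineligible candidate, this follows from the CBCP equilibrium condition. If an eligible candidate is rejected, then some ineligible candidate is admitted, and so $\vartheta\le\theta$. Thus the new flow is an equilibrium.

\emph{Revenue and contributions.} By \eqref{eq:thetahat}, the incumbents alone pay at least $Rq/m$. Their total contribution falls by
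\[
a(\lambda_R-\lambda_I)(\theta-\hat\theta)\le(\lambda_R-\lambda_I)^+(1-q/m)R/\Delta.
\]
It remains to show that the contribution of the other mass $b$ does not fall. Under CBCP, it is at most the total of $\lambda_Ev$ over the eligible candidates, since these have the highest eligible VoTs. Under DBCP, an admitted eligible candidate contributes at least $\lambda_Ev$. A rejected one has $v\le qv\le\hat\theta$, and is replaced by an ineligible user who contributes at least $\lambda_R\hat\theta\ge\lambda_Ev$. This proves the second inequality.

If $q=m$, all eligible candidates have effective VoT at least $\theta$. They are therefore all admitted, and $\hat\theta=\theta$. \qed

\subsection{Proof of Thm.~\ref{thm:main}}

\textbf{Part (i).} If $R_s>0$, some ineligible user in slot $s$ has VoT at least $\theta_s$, so $m_s\le K$. Apply Prop.~\ref{prop:round}(a) to these slots, with weights $R_s$, to obtain $Q$. In each of them, apply Lemma~\ref{lem:clear} with $q=\fl{m_s}$. In the other slots with $\Delta_s>0$, apply it with $q=1$. In slots with $\Delta_s=0$, keep the flow and set the toll and discount to zero.

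The result is a $k$-rate outcome with the same totals $x_s$ and no higher tolls, so it is feasible by Assumption~\ref{as:h}. Summing the inequalities of Lemma~\ref{lem:clear} and using \eqref{eq:f} gives both bounds.

\medskip\noindent\textbf{Part (ii).} Take $m_1,\dots,m_n$ from Prop.~\ref{prop:round}(b), and let $0<\eta<1/4$ and $0<\zeta<\rho-1$. The corridor has $n$ edges. Edge $e$ is used by three groups, which travel on no other edge:
\begin{center}
\begin{tabular}{lccc}
\toprule
& High ineligible & Low ineligible & Eligible\\
\midrule
Demand & $1/4-\eta$ & $1/2+\eta$ & $1/4$\\
VoT & $1$ & $(1+\zeta)/m_e$ & $1/m_e$\\
\bottomrule
\end{tabular}
\end{center}
The constraints are $x_e=1/4$ and $0\le\tau_e\le1$, so every feasible outcome has $\Delta_e=1/2$. The spread is at most $K$, and Assumptions~\ref{as:priced} and~\ref{as:h} hold.

\emph{The credit outcome.} Set $\tau_e=1/2$ and $B=2\eta$. Let the high group and an eligible mass $\eta$ take the express lane. The threshold is $1$ and the credit is exhausted, so this is a feasible equilibrium. It has
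\[
R=\frac n8(1-4\eta),\qquad S_e\ge\frac{\lambda_R}4(1-4\eta).
\]

\emph{Discount outcomes.} Consider any feasible $k$-rate outcome, and let $Q$ be its set of boosts other than $1$. We claim that every express lane user on edge $e$ contributes at most
\begin{equation}\label{eq:ub}
(1+\zeta)\Big(\lambda_I+(\lambda_R-\lambda_I)\frac{\fl{m_e}}{m_e}\Big).
\end{equation}
Low and eligible users contribute at most $\lambda_R(1+\zeta)/m_e$, which is at most \eqref{eq:ub}. Suppose that a high user takes the express lane, so that $\hat\theta_e\le1$, and let $q$ be the boost on $e$. If $q>m_e$, the entire eligible group would also enter, violating $x_e=1/4$. Hence $q\le m_e$, and so $q\le\fl{m_e}$. The high group alone cannot meet the target, so some other user enters. Therefore
\[
\hat\theta_e\le\frac{\max\{q,1+\zeta\}}{m_e}\le(1+\zeta)\frac{\fl{m_e}}{m_e}.
\]
The high user contributes $\lambda_I+(\lambda_R-\lambda_I)\hat\theta_e$, which proves the claim.

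By \eqref{eq:f}, \eqref{eq:ub}, and Prop.~\ref{prop:round}(b),
\begin{equation}\label{eq:gap}
\hat f-f\ge\frac n8\left[\lambda_R(1-4\eta)-(1+\zeta)\Big(\lambda_I+(\lambda_R-\lambda_I)\Big(\frac1\rho+\frac{2k+1}n\Big)\Big)\right].
\end{equation}
As $\eta,\zeta\to0$ and $n\to\infty$, the right side divided by $R$ tends to $(\lambda_R-\lambda_I)(1-1/\rho)$. \qed

\begin{remark}
A vanishing credit is needed only for the exact constant. For fixed $\eta$, \eqref{eq:gap} gives revenue ratios approaching at least $(1-4\eta)\rho$. This is $\rho/2$ when credit holders make up half of the express lane flow.
\end{remark}

\section{Sec.~\ref{sec:tools} Proofs}\label{app:round}

\subsection{Proof of Prop.~\ref{prop:rho}}

In \eqref{eq:phi}, the term of index $j\ge1$ vanishes at $u=j$. Hence $\phi_r$ is continuous on $[0,\infty)$, with $\phi_r(0)=1$. Termwise differentiation gives
\begin{equation}\label{eq:dde}
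\phi_r'(u)=r\big(\phi_r(u)-\phi_r(u-1)\big)\qquad\text{for non-integer }u>0.
\end{equation}
The right side is positive on $[0,1]$ and continuous on $[1,\infty)$. If it had a first zero $u>1$, then $\phi_r$ would be strictly increasing on $[0,u]$, contradicting $\phi_r(u)=\phi_r(u-1)$. So $\phi_r$ is strictly increasing on $[0,\infty)$.

Set $P_r:=1+(r-1)\phi_r$. Integrating \eqref{eq:dde} gives $\phi_r(u)=1+r\int_{u-1}^u\phi_r$, and hence
\begin{equation}\label{eq:volterra}
P_r(u)=r\int_{u-1}^uP_r\quad(u\ge0),\qquad P_r(u)=1\quad(u<0).
\end{equation}
This is a linear Volterra equation with a nonnegative kernel. Its unique solution is the limit of its Picard iterates, so it is nondecreasing both in $r$ and in the nonnegative data prescribed on $[-1,0)$. By \eqref{eq:volterra}, $P_r(k)$ is then strictly increasing in $r$. It is also continuous in $r$, equals $1$ at $r=1$, and is at least $P_r(0)=r$. Thus $P_r(k)=K$ has a unique root $\rho$, and $1<\rho\le K$.

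The function $\psi$ increases from $1$ to $\infty$ on $(0,\infty)$. Choose $\delta$ with $\psi(\delta)=\rho$. Both $e^{\delta u}$ and $e^{\delta(u+1)}$ satisfy the integral equation in \eqref{eq:volterra} with $r=\rho$. On $[-1,0)$ they lie below and above $1$, respectively. Hence $e^{\delta k}\le K\le e^{\delta(k+1)}$, which gives \eqref{eq:sandwich}. \qed

\subsection{Proof of Prop.~\ref{prop:round}}

If $k=0$, then $\rho=K$, part (a) is immediate, and $m_i=K$ proves (b). Let $k\ge1$, $\phi=\phi_\rho$, and $P=P_\rho$. The map $P$ is an increasing bijection from $[0,k]$ to $[\rho,K]$.

\medskip\noindent\textbf{Part (a).} Draw $\xi$ uniformly from $(0,1)$, and let
\[
Q_\xi:=\{P(\xi),P(\xi+1),\dots,P(\xi+k-1)\}.
\]
Fix $m=P(u)$ with $u\in[0,k]$. The largest point $U\le u$ of $\xi+\mathbb Z$ is uniform on $(u-1,u]$. We have $\lfloor m\rfloor_{Q_\xi}=P(U)$, including when $U<0$, where both sides equal $1$. By \eqref{eq:volterra},
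\begin{equation}\label{eq:equalize}
\mathbb E\,\lfloor m\rfloor_{Q_\xi}=m/\rho\qquad\text{for all }m\in[\rho,K].
\end{equation}
For $m\in[1,\rho]$, we have $\lfloor m\rfloor_{Q_\xi}\ge1\ge m/\rho$. So the inequality in (a) holds in expectation, and hence for some $\xi$.

\medskip\noindent\textbf{Part (b).} Let $F$ be the finite measure on $[\rho,K]$ defined by $F([P(u),K])=\phi(k-u)$ for $u\in[0,k]$. We first show that every $Q_\xi$ maximizes $\int\fl m\,dF(m)$ over sets $Q$ with $|Q|\le k$.

The integral does not decrease if we delete elements above $K$, raise elements below $\rho$ to $\rho$, or add elements. We may therefore assume that $Q=\{P(u_1),\dots,P(u_k)\}$ with $0\le u_1\le\dots\le u_k\le k$. Summing over the jumps of $\fl m$ gives $\int\fl m\,dF=\phi(k)+(\rho-1)A$, where
\[
A:=\phi(u_1)\phi(k-u_1)+\sum_{j=2}^k\big(\phi(u_j)-\phi(u_{j-1})\big)\phi(k-u_j).
\]
Write $D(u):=\phi(u)-\phi(u-1)\ge0$, so that $\phi'=\rho D$. For $u,z\in[0,k]$, define
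\begin{align*}
\Psi(u)&:=\int_0^u\phi'(z)\,\phi(k-1-z)\,dz,\\
J(u)&:=\phi(u)\phi(k-u)-\Psi(u),\\
M(z,u)&:=\big(\phi(u)-\phi(z)\big)\phi(k-u)+\Psi(z)-\Psi(u).
\end{align*}
These functions are continuous and piecewise smooth. The terms in $\Psi$ telescope, so
\begin{equation}\label{eq:A}
A=J(u_1)+\sum_{j=2}^kM(u_{j-1},u_j)+\Psi(u_k).
\end{equation}
We maximize each term separately.
\begin{enumerate}
\item The function $\Psi$ is nondecreasing, and it is constant on $[k-1,k]$.

\item We have
\[
J'(u)=\phi'(u)D(k-u)-\phi(u)\phi'(k-u)=-\rho\,\phi(u-1)D(k-u).
\]
Hence $J(u)\le J(0)=\phi(k)$, with equality on $[0,1]$.

\item For $u\in[1,k]$,
\[
\frac d{du}M(u-1,u)=\phi'(u)D(k-u)-D(u)\phi'(k-u)=0.
\]
Hence $M(u-1,u)=M(0,1)=J(1)-\phi(k-1)=D(k)$. Moreover,
\[
\partial_zM(z,u)=\phi'(z)\big(\phi(k-1-z)-\phi(k-u)\big)
\]
is nonnegative for $z<u-1$ and nonpositive for $z>u-1$. So $M(z,u)\le D(k)$ for $u\ge1$. For $u<1$, we likewise get $M(z,u)\le M(0,u)=\phi(k)-\phi(k-u)\le D(k)$.
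\end{enumerate}
The choice $u_j=\xi+j-1$ maximizes all terms of \eqref{eq:A} at once. Thus every $Q_\xi$ is optimal. Averaging over $\xi$ and using \eqref{eq:equalize}, we obtain, for every $Q$ with $|Q|\le k$,
\[
\int\fl m\,dF\le\frac1\rho\int m\,dF.
\]
Equivalently, the function $\chi(m):=\fl m/m$ has mean at most $1/\rho$ under the probability measure $\nu$ proportional to $m\,dF(m)$.

Finally, let $m_i$ be the $i/n$ quantile of $\nu$. The function $\chi$ takes values in $(0,1]$ and decreases between at most $k$ upward jumps, so its total variation is at most $2k+1$. The same bound holds for its composition with the quantile function of $\nu$. The average $\frac1n\sum_i\chi(m_i)$ is a Riemann sum of this composition, so it is within $(2k+1)/n$ of $\int\chi\,d\nu$. \qed

\section{Sec.~\ref{sec:compare} Proofs}

\subsection{Proof of Thm.~\ref{thm:route}}\label{app:route}

Fix a uniform-credit outcome. After dividing by demand and VoT, all eligible groups solve the same linear program \eqref{eq:lp}. Let $\mu\ge0$ be an optimal dual variable for its budget constraint. By complementary slackness, in each slot on their route, all eligible users take the express lane if $\Delta_s>\mu\tau_s$, and none does if $\Delta_s<\mu\tau_s$.

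If $\mu=0$, the same tolls and flow form a DBCP equilibrium with $\alpha_s=1$ everywhere. The cost and revenue are unchanged, so (i) and (ii) hold. Now let $\mu>0$ and $w:=1/\mu$. A slot with $\Delta_s=0$ must have $\tau_s=0$, since otherwise its express lane would be empty. In slots with $\Delta_s=0$ or $b_s=0$, we keep the toll and flow and offer no discount, which is an equilibrium by Lemma~\ref{lem:thr}. Every remaining slot has $v_1<\theta_s\le w$, and we may assume that one exists. There are two types.
\begin{itemize}
\item If $\theta_s=w$, then $m_s=w/v_j$ for some $j$.
\item If $\theta_s<w$, all eligible users take the express lane, and $m_s=\theta_s/v_L<w/v_L$. For any boost $q\ge m_s$, the original toll and flow form a DBCP equilibrium. By \eqref{eq:contrib}, neither $S_s$ nor $R_s$ decreases.
\end{itemize}

\noindent\textbf{Part (i).} In slots of the first type, apply Lemma~\ref{lem:clear} with $q=m_s$. In slots of the second type, use $q=w/v_L$. This takes at most $L$ rates. It preserves the tolls, the ineligible flows, and the totals $b_s$, and it lowers no $S_s$.

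\medskip\noindent\textbf{Part (ii).} Put $v_0:=\infty$, and draw $q=w/v_i$ with probability $(1-v_i/v_{i-1})/H$. Consider a slot of the first type with $m_s=w/v_j$. Apply Lemma~\ref{lem:clear} with boost $q$ if $i\le j$, and with boost $1$ otherwise. The expected revenue is at least
\[
\frac{R_s}H\sum_{i\le j}\Big(1-\frac{v_i}{v_{i-1}}\Big)\frac{v_j}{v_i}=\frac{R_s}H.
\]
In a slot of the second type, boost $q$ retains at least a fraction $\min\{1,q/m_s\}\ge v_L/v_i$ of the revenue, so the same calculation applies with $j=L$. All these outcomes are feasible by Assumption~\ref{as:h}. Hence some $i$ gives $\hat R\ge R/H$.

\medskip\noindent\textbf{Part (iii).} Put $c:=1/(4L)$, $v_{L+1}:=0$, and $\omega_j:=1-v_{j+1}/v_j$, so that $\sum_j\omega_j=H$. Each VoT $v_j$ belongs to an eligible group of demand $c$. The target in period $j$ is $x_j=jc$, so $\Delta_j=1-2jc\ge1/2$. Let
\[
a_j:=\frac{c\,\omega_j}{4\Delta_j}\in(0,c/2].
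\]
The ineligible demand is $3/4$. For each $j$, it includes a group of demand $a_j$ whose VoT is $w\ge2v_1$ in period $j$. All other ineligible VoTs equal $2v_1$. The toll cap is $w$. Assumptions~\ref{as:priced} and~\ref{as:h} hold.

Set $\tau_j=w\Delta_j$, $b_j=jc-a_j$, and $B=4\sum_jb_j\tau_j$. In period $j$, let the group with VoT $w$ and a fraction $4b_j$ of each eligible group take the express lane. A unit of credit saves the same time in every period, and all credit is spent. So this is a feasible equilibrium, with $R_j=R\omega_j/H$ and $R=wcH/4$.

Now take any feasible DBCP outcome, with boosts $q_j$. If $q_jv_j>w$, the eligible users with VoT at least $v_j$ have mass $x_j$ and outbid every ineligible user, so no ineligible user enters. If $q_jv_j\le w$, then $a_j+(j-1)c<x_j$ implies $\hat\theta_j\le\max\{q_jv_j,2v_1\}$. Set $z_j:=0$ in the first case and $z_j:=q_jv_j/w$ in the second. In both cases,
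\[
\hat S_j\le a_jw\big(\lambda_I+(\lambda_R-\lambda_I)z_j\big)+2\lambda_Rv_1.
\]
Since $S_j\ge\lambda_Ra_jw$, \eqref{eq:f} gives
\begin{equation}\label{eq:routegap}
\hat f-f\ge(\lambda_R-\lambda_I)\frac RH\sum_j\omega_j(1-z_j)-2L\lambda_Rv_1.
\end{equation}

Suppose that there are at most $L-1$ rates. If some period $j$ has no discount, then $z_j\le v_1/w\le1/2$. Otherwise two periods $i<j$ share a boost, and then $z_i=0$ or $z_j\le v_j/v_i<1$. So the sum in \eqref{eq:routegap} is bounded below by a positive constant that depends only on $v_1,\dots,v_L$. As $R$ is proportional to $w$, we get $\hat f>f$ for large $w$.

Suppose that there is one rate, with boost $q$, and let $i$ be the least index with $qv_i\le w$. Then
\[
\sum_j\omega_jz_j\le\sum_{j\ge i}\frac{\omega_jv_j}{v_i}+\frac{Hv_1}w=1+\frac{Hv_1}w.
\]
If no such $i$ exists, the sum is at most $Hv_1/w$. Applying \eqref{eq:routegap} with $\lambda=(0,1,0)$ gives $\hat R\le(1/H+\varepsilon)R$ for large $w$. \qed

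\subsection{Proofs of Props.~\ref{prop:access} and~\ref{prop:cap}}\label{app:none}

\begin{proof}[Proof of Prop.~\ref{prop:access}]
\emph{Upper bound.} Fix a feasible CBCP outcome, and use boost $K$ everywhere. Where $\Delta_s=0$, keep the flow and set the toll to zero. Elsewhere, admit a mass $x_s$ in decreasing order of effective VoT, with ties favoring eligible users. Let $\hat\theta_s$ be the lowest effective VoT admitted, or $K\bar v_s$ if $x_s=0$. This is an equilibrium, and it respects the toll caps.

Every eligible effective VoT is at least $\bar v_s$. Hence eligible users are admitted first, $\hat b_s\ge b_s$, and the outcome is feasible. If $R_s>0$, then $\theta_s\le\bar v_s$, so all original express lane users have effective VoT at least $\theta_s$. It follows that $\hat\theta_s\ge\theta_s$. Each express lane user then pays at least $\tau_s/K$, and $\hat R_s\ge R_s/K$.

\emph{Lower bound.} Let $0<\eta<\min\{K-1,1/(4K)\}$, and choose distinct $w_1,\dots,w_n\in[K-\eta,K]$. Take one period and $n$ edges with $\ell(x)=x$. Edge $e$ has its own eligible group with VoT $1$ and its own ineligible group with VoT $w_e$, each of demand $1/2$. Require $b_e\ge\eta$ and $0\le\tau_e\le K^2$.

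With $\tau_e=w_e/2$ and $B=K\eta$, the flow given by $x_e=1/4$ and $b_e=K\eta/w_e$ is a feasible CBCP equilibrium. Its revenue is at least $n(K-\eta-4K\eta)/8$.

In a feasible $k$-rate outcome, the boost on edge $e$ equals $w_e$ for at most $k$ edges. Each of these yields at most $K\max_xx(1-2x)=K/8$. Consider any other edge, with boost $q\ne w_e$, and suppose that it yields revenue. Then $x_e<1/2$, so both groups use the GP lane, and $\hat\theta_e\ge\max\{q,w_e\}$. The access floor gives $\hat\theta_e\le q$. Hence $\hat\theta_e=q>w_e$, only eligible users enter, and the edge yields at most $1/8$. Thus $R^\star_{D,k}\le(n+kK)/8$. Letting $n\to\infty$ and $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:cap}]
Part (i) is Thm.~\ref{thm:main}(i) with $k=0$. For (ii), scale the weights so that $\lambda_R=1$. Put
\[
c:=\frac{\lambda_E(1-\lambda_I)}{16n},\qquad w_e:=w\Big(1+\frac en\Big),\qquad a_e:=\frac{\lambda_E/4+3\lambda_I/2}{(1-\lambda_I)w_e+2\lambda_I},
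\]
where $w=w_0>2$ is large enough that every $a_e\le c/4$. Edge $e\in[n]$ has three groups of its own:
\begin{itemize}
\item a high ineligible group with demand $a_e$ and VoT $w_e$;
\item an ineligible group with demand $3/4-a_e$ and VoT $2$;
\item an eligible group with demand $1/4$ and VoT $1$.
\end{itemize}
Assumption~\ref{as:priced} holds, and $a_e$ was chosen so that $V_e=a_ew_e\ge\lambda_E/4$. Every edge has latency $\ell(x)=\sigma x+(x-1+c)^+$, where $\sigma\in(0,1/2]$ satisfies $\sigma\sum_e(V_e+1)\le c^2/2$. The toll cap is $2w$.

At any equilibrium, $x_e\le1/2$ and $\Delta_e=\sigma(1-2x_e)+(c-x_e)^+$. At zero tolls, $x_e=1/2$. By \eqref{eq:f}, the gain on edge $e$ is therefore
\begin{equation}\label{eq:gain}
\Delta_e(S_e-V_e)+\sigma\big(\tfrac12-x_e\big)V_e\ \le\ (c-x_e)^+(S_e-V_e)+\sigma S_e.
\end{equation}

\emph{The credit outcome.} Let $B=wc^2/2$. With $x_e=a_e+b_e$, the quantity $b_ew_e\Delta_e$ is continuous in $b_e$. It vanishes at $b_e=0$ and is at least $wc^2/8=B/4$ at $b_e=c/4$. Choose $b_e\in(0,c/4]$ at which it equals $B/4$, and set $\tau_e=w_e\Delta_e\le2w$. Admitting the high group and an eligible mass $b_e$ is then a feasible CBCP equilibrium, with $S_e-V_e=\lambda_Eb_e$. The gain on edge $e$ is at least $\lambda_Eb_e\Delta_e=\lambda_EB/(4w_e)$. Hence $\Gamma\ge n\lambda_Ec^2/16$.

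\emph{Discount outcomes.} At any DBCP equilibrium, the high group contributes at most $V_e$, and the other users contribute at most $2x_e$ in total. So $S_e\le V_e+1$, and
\[
(c-x_e)^+(S_e-V_e)\le2x_e(c-x_e)^+\le c^2/2.
\]
We claim that the left side is nonpositive unless the boost $q$ on edge $e$ lies in $I_e:=(w_{e-1},w_e]$. Suppose that $q\notin I_e$ and $x_e<c$.
\begin{itemize}
\item If $\hat\theta_e\notin I_e$, then either no high user enters, or $\hat\theta_e\le w_{e-1}\le w_e(1-\frac1{2n})$. In both cases, the high group contributes at most $V_e(1-\frac{1-\lambda_I}{2n})\le V_e-2c$. So $S_e\le V_e$.
\item If $\hat\theta_e\in I_e$, note that some eligible user takes the GP lane, since $x_e<1/4$. Hence $q\le\hat\theta_e$, and so $q\le w_{e-1}<\hat\theta_e$. Only high users enter, and again $S_e\le V_e$.
\end{itemize}
The intervals $I_e$ are disjoint and exclude $1$, so a $k$-rate policy has its boost in $I_e$ on at most $k$ edges. By \eqref{eq:gain} and the choice of $\sigma$, its total gain is at most
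\[
\frac{(k+1)c^2}2\le\frac{8(k+1)}{\lambda_En}\,\Gamma.\qedhere
\]
\end{proof}

\end{document}
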